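# On the Price of Convexity in Calibrated Structured Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A consistent convex surrogate gives a useful learning guarantee only if its calibration function, normalized by the constants of stochastic gradient descent, is not exponentially small. We ask whether every task loss with a low-dimensional consistent convex surrogate also has an efficient surrogate. Among convex surrogates, the answer is no. We construct an explicit loss on sequences of length $T$ that has a consistent convex surrogate of dimension $5T+11$, although *every* convex surrogate, in any dimension and with any predictor, has normalized calibration function at most $2^{2-T}$ at a fixed accuracy. The answer becomes yes, for every task loss, if the update direction may be a monotone vector field that is not a gradient. The best complexity of such a field is polynomially related to the statistical query complexity of the loss. It is at most polynomial in the convex calibration dimension, the logarithm of the number of labels, and the inverse accuracy.

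## 1 Introduction

In structured prediction, a learner outputs a composite object, such as a sequence or a set, and is scored by a task loss defined on exponentially many labels. Training usually replaces this loss with a convex surrogate. Theory offers two measures of how well a task loss suits this approach:

1. *Dimension.* The convex calibration dimension of Ramaswamy and Agarwal [24] is the least number of real scores that a consistent convex surrogate needs.
2. *Learning complexity.* Osokin, Bach and Lacoste-Julien [22] count the steps of stochastic gradient descent (SGD) after which the calibration function guarantees a given accuracy on the task.

Both measures are small for many low-rank losses [21, 22]. Osokin et al. also showed that a consistent surrogate can have exponential learning complexity. Their argument concerns the quadratic surrogate, so it does not tell whether the fault lies with the surrogate or with the task. To our knowledge, existing arguments that rule out all convex surrogates of polynomial complexity rest on lower bounds on dimension [6, 11, 24, 30] or on statistical queries [10]. This leaves open a basic question: *if a task loss has a consistent convex surrogate of small dimension, does it have an efficient one?*

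**Contributions.** We show that the answer depends on whether the updates must be gradients.

Our negative result is an explicit task loss with convex calibration dimension $O(T)$ and statistical query complexity polynomial in $T$. For this loss, every convex surrogate has learning complexity at least $4^{T-1}$ (Theorems 8 and 9). Neither existing technique can prove this, because the loss is easy in both of their senses. We use a new inequality, which forces the gaps between optimal surrogate risks to double at each position of the sequence.

Our positive result holds for all task losses. We define *monotone surrogates*, which are trained by the same stochastic iteration and have the same kind of learning guarantee. We characterize their optimal complexity up to a polynomial (Theorem 5). As a consequence, any consistent convex surrogate of polynomial dimension, however small its calibration function, can be replaced by a monotone surrogate of polynomial complexity (Corollary 7).

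Section 2 fixes notation. Section 3 defines both kinds of surrogates and states the positive results. Section 4 presents the hard loss. Sections 5 and 6 discuss related works and open questions. The longer proofs are in the appendix.

## 2 Structured prediction setup

Let $\mathcal Y$ be a set of $k\ge2$ labels, $\hat{\mathcal Y}$ a finite set of predictions, and $L:\hat{\mathcal Y}\times\mathcal Y\to[0,1]$ a task loss. We think of $\log k$ as the size of the problem. For a function $f$ of the label and a distribution $q\in\Delta_k$, we write $f(q)=\sum_yq_yf(y)$. The excess conditional risk is
$$\delta\ell(\hat y,q)=L(\hat y,q)-\min_{\hat y'}L(\hat y',q).$$

A model maps an input $X$ to a score vector $u(X)\in\mathbb R^d$, and a *predictor* $\operatorname{pred}$ maps scores to predictions. If $q_X$ is the conditional distribution of the label, the excess risk of the model is $\mathbb E\,\delta\ell(\operatorname{pred}(u(X)),q_X)$. We allow any Borel predictor. This includes the rule of [22], which takes the largest coordinate of $Fu$ for a fixed matrix $F$. As in [27], the excess is measured against all predictions.

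## 3 Efficiency of surrogates

### 3.1 Calibration function

A *convex surrogate* of dimension $d\ge 1$ consists of a convex set $U\subseteq\mathbb R^d$, a predictor on $U$, and functions $\Phi(\cdot,y):U\to\mathbb R$ that are convex and bounded below. Put $V(q)=\inf_U\Phi(\cdot,q)$.

**Definition 1** (Calibration function [22, 26]). For $\varepsilon>0$, with $\inf\emptyset=+\infty$,
$$H(\varepsilon)=\inf\{\Phi(u,q)-V(q):\ u\in U,\ q\in\Delta_k,\ \delta\ell(\operatorname{pred}(u),q)\ge\varepsilon\}.$$
The surrogate is *consistent up to level $\eta$* if $H(\varepsilon)>0$ for all $\varepsilon>\eta$. It is *consistent* if this holds with $\eta=0$.

We say that the surrogate *has constants $(D,M)$* if:

- $U$ is closed and contains the origin;
- every $\Phi(\cdot,q)$ has a minimizer of norm at most $D$;
- at every $u\in U$ with $\|u\|\le D$, every $\Phi(\cdot,y)$ has a subgradient of norm at most $M$.

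These are the hypotheses of [22, Theorem 6] for the simplest input space, a single point, taken uniformly over distributions. That theorem guarantees excess risk $\varepsilon$ after $N^*(\varepsilon)=4D^2M^2/\check H(\varepsilon)^2$ steps of SGD, where $\check H\le H$ is a convex nondecreasing minorant. We call $H/(DM)$ the *normalized calibration function*.

If minimizers do not exist, one restricts $U$ to the ball on which SGD runs. This at most halves $H(\varepsilon)$, provided the ball contains $H(\varepsilon)/2$-minimizers.

### 3.2 Monotone surrogates

SGD accesses $\Phi$ only through the vector fields $\nabla\Phi(\cdot,y)$. We keep their monotonicity and drop the requirement that they be gradients.

**Definition 2** (Monotone surrogate). A *monotone surrogate of size $\kappa\ge2$* consists of a predictor on $\mathbb R^d$, with $d\le\kappa$, and maps $G(\cdot,y):\mathbb R^d\to\mathbb R^d$ that are $\kappa$-Lipschitz and satisfy
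$$\|G(0,y)\|\le\kappa,\qquad\langle G(u,y)-G(u',y),u-u'\rangle\ge\|u-u'\|^2 .$$
Let $u^*(q)$ be the zero of $G(\cdot,q)$. The surrogate has *accuracy $\varepsilon$* if $\|u-u^*(q)\|\le1$ implies $\delta\ell(\operatorname{pred}(u),q)\le\varepsilon$. We write $\mathrm{Mon}_\varepsilon(L)$ for the least integer size at accuracy $\varepsilon$.

The map $u\mapsto u-\kappa^{-2}G(u,q)$ is a contraction with factor $1-1/(2\kappa^2)$, so $u^*(q)$ exists and is unique. Strong monotonicity gives $\|u^*(q)\|\le\kappa$.

Let $\psi$ map inputs to the unit ball of a Hilbert space $\mathcal H$, and consider scores $W\psi(X)$ with $W:\mathcal H\to\mathbb R^d$ linear. Given independent examples $(X_n,Y_n)$, start at $W_1=0$ and iterate
$$W_{n+1}=P_D\big[W_n-\gamma\,G(W_n\psi(X_n),Y_n)\,\psi(X_n)^\top\big],$$
where $P_D$ projects onto the Hilbert–Schmidt ball of radius $D$.

**Theorem 3** (Learning complexity). *Let $G$ have size $\kappa$ and accuracy $\varepsilon$. Put $M=\kappa(1+D)$ and $\gamma=D/(M\sqrt N)$. The average of $W_1,\dots,W_N$ has expected excess risk at most*
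$$\varepsilon+\frac{2DM}{\sqrt N}+\kappa^2\inf_{\|W\|_{HS}\le D}\mathbb E\|W\psi(X)-u^*(q_X)\|^2 .$$

*Proof.* Fix $W$ in the ball, and write $u=W\psi(X)$, $u_n=W_n\psi(X)$, $u^*=u^*(q_X)$. The update directions have norm at most $M$. Expanding $\|W_{n+1}-W\|_{HS}^2$ and telescoping, as in [19], gives
$$\frac1N\sum_n\mathbb E\langle G(u_n,q_X),u_n-u\rangle\le\frac{DM}{\sqrt N}.$$
Each inner product is at least
$$\|u_n-u^*\|^2-\kappa\|u_n-u^*\|\|u^*-u\|\ge\tfrac12\|u_n-u^*\|^2-\tfrac{\kappa^2}2\|u^*-u\|^2.$$
Now use convexity of the squared norm and the bound $\delta\ell(\operatorname{pred}(u'),q)\le\varepsilon+\|u'-u^*(q)\|^2$, valid for all $u'$. ∎

The last term vanishes under the analogue of the well-specification assumption of [22]. For a single input we may take $D=\kappa$, so $O(\kappa^6/\varepsilon^2)$ steps give excess risk $2\varepsilon$.

### 3.3 Connection to statistical queries

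A statistical query algorithm [16] chooses functions $f:\mathcal Y\to[-1,1]$ adaptively and learns each $f(q)$ up to a tolerance $\tau$. We use a binary form of the deterministic model.

**Definition 4** (Query tree). A *query tree of size $m\ge2$* has a function $f_\nu:\mathcal Y\to[-1,1]$ for each sign string $\nu$ of length less than $m$, and a prediction $\hat y_\omega$ for each $\omega\in\{\pm1\}^m$. The *margin* of $\omega$ is
$$\operatorname{mar}(\omega,q)=\min_{t\le m}\omega_tf_{\omega_{<t}}(q).$$
The tree has accuracy $\varepsilon$ if $\operatorname{mar}(\omega,q)\ge-1/m$ implies $\delta\ell(\hat y_\omega,q)\le\varepsilon$. We write $\mathrm{SQ}_\varepsilon(L)$ for the least such size.

A tree is an algorithm with $m$ queries of tolerance $1/m$. Conversely, $n$ queries of tolerance $\tau\le1$ give a tree of size $O(n/\tau)$. To answer a query $f$, test the sign of $(f-\theta)/2$ with tolerance $\tau/4$ as $\theta$ increases from $-1$ to $1$ in steps of $\tau/2$. Return the first $\theta$ with a negative answer, or $1$ if there is none. Pad short branches with zero queries.

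Below, $C$ denotes an absolute constant.

**Theorem 5** (Characterization). *For every task loss and every $\varepsilon>0$,*
$$\mathrm{SQ}_\varepsilon(L)^{1/C}\le\mathrm{Mon}_\varepsilon(L)\le\big(\mathrm{SQ}_\varepsilon(L)\log_2k\big)^C.$$

The proof (App. C) lets two branches of the tree play a zero-sum game, decided by the first query on which they disagree. Antisymmetry of this game gives monotonicity, and all depths of the tree can receive the same weight.

**Proposition 6** (From convex surrogates to queries). *Suppose that a convex surrogate of dimension $d$ has $H(\eta)>0$, where $0<\eta\le1$.*

*(i) For $0<\varepsilon\le1$, we have $\mathrm{SQ}_{\eta+\varepsilon}(L)\le Cd^5\varepsilon^{-4}\log_2k$.*

*(ii) If the surrogate has constants $(D,M)$, then $\mathrm{SQ}_\eta(L)\le\big(\max\{2,DM/H(\eta)\}\log_2k\big)^C$.*

The proof is in App. D. By part (ii) and Theorem 5, every loss with an efficient convex surrogate, even one of exponential dimension, has an efficient monotone surrogate. Part (i) assumes no quantitative bound on $H$, and gives the following.

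**Corollary 7** (Consistency implies efficiency). *If $L$ has a convex surrogate of dimension $d$ that is consistent up to level $\eta\ge0$, then for $0<\varepsilon\le1$,*
$$\mathrm{Mon}_{\eta+\varepsilon}(L)\le(2d\,\varepsilon^{-1}\log_2k)^C.$$

## 4 Calibration function analysis for all convex surrogates

We now show that Corollary 7 has no counterpart among convex surrogates.

**Labels.** Fix $T\ge2$, and let $p$ be the least prime with $p\ge2^{12T}$ and $p\equiv2\pmod3$. Cubing is then a bijection of $\mathbb F_p$. The prime number theorem for progressions gives $\log p=\Theta(T)$. We identify $\mathbb F_p$ with $\{0,\dots,p-1\}$.

A *symbol* is an element of $\mathbb F_p^4$. We also read it as an integer point $(x,v)$ with $0\le x<p$ and $0\le v<p^3$: the first coordinate is $x$, and the other three are the base-$p$ digits of $v$. A label is a sequence $y=(s,y_1,\dots,y_T)$, with $s\in\mathbb F_p$ and symbols $y_t$. Thus $\log k=\Theta(T^2)$.

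**Curves.** A *piece at position $t$* is a map $\gamma:\mathbb F_p\to(\mathbb F_p^4)^T$ whose first $t-1$ symbols vanish. It has one of two forms.

- A *flat* piece has a parameter $z\in\mathbb F_p^4$. Symbol $t$ of $\gamma(s)$ is $z$, and later symbols vanish.
- A *sloped* piece has integer parameters $1\le a<p$, $0\le b<p^3$, $0\le c<p$. Let $x$ solve $s=c+ax^3$ in $\mathbb F_p$. Symbol $t$ of $\gamma(s)$ is the point $(x,(b+ax)\bmod p^3)$, with $b+ax$ computed in the integers. The $4(T-t)$ later coordinates are $ax^4,ax^5,\dots,ax^{4(T-t)+3}$, computed in $\mathbb F_p$.

A *history* $h=(\gamma_1,\dots,\gamma_t)$ has one piece at each of the first $t$ positions. It is *proper* if its sloped pieces all have $b<p^3-p^2$, so that no reduction modulo $p^3$ occurs. Define the residual of any label by
$$r_h(y)=(y_1,\dots,y_T)-\gamma_1(s)-\dots-\gamma_t(s)\in(\mathbb F_p^4)^T.$$
Let $Y_h$ be the set of labels for which the first $t$ symbols of $r_h(y)$ vanish. When $t=T$, this set has exactly one label for each $s$, and we call it a *curve*.

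**The task loss.** A prediction is a set $S$ of labels, and smaller sets earn more when they contain the truth. We allow singletons with reward $\rho(S)=1$, curves of proper histories with reward $0.2$, and the whole set $\mathcal Y$ with reward $0.18$. Put
$$L_T(S,y)=1-\rho(S)\,[y\in S].$$

**Theorem 8** (Upper bound on every calibration function). *Consider any convex surrogate for $L_T$, of any dimension $d$ and with any predictor.*

*(a) If it has constants $(D,M)$, then $H(0.02)\le2^{2-T}DM$. Hence $N^*(0.02)\ge4^{T-1}$.*

*(b) If $\Phi$ takes values in $[0,1]$, then $H(0.02)\le4\sqrt{d\,2^{-T}}$.*

Part (b) involves no norm, so in polynomial dimension a non-Euclidean normalization does not help.

The proof (App. A) tracks how much surrogate risk is saved by knowing a curve inside $Y_h$, compared with knowing only $h$. At the last position, calibration forces a saving of about $H(0.02)$. Convexity lets us average the optimal scores of the curves through a given label. For curves that continue $h$ by one sloped piece and then flat pieces, this average forgets almost everything after the current symbol. As a result, the saving must nearly double each time we move back one position. It cannot exceed $DM$.

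**Theorem 9** (A consistent surrogate of small dimension). *The loss $L_T$ has a consistent convex surrogate of dimension $5T+11$.*

This surrogate (App. B) recovers the pieces in order, using quantiles and a robust line fit.

**Corollary 10** (Separation). *Both $\mathrm{SQ}_{0.01}(L_T)$ and $\mathrm{Mon}_{0.01}(L_T)$ are at most $T^C$. However, a monotone surrogate of accuracy $0.01$ whose maps $G(\cdot,y)$ are gradients has size at least $2^{(T-4)/3}$.*

*Proof.* The upper bounds follow from Theorem 9, Proposition 6(i) and Theorem 5. If $G=\nabla\Phi$ has size $\kappa$, then $\Phi$ is $1$-strongly convex, so $H(0.02)\ge1/2$. It has constants $(\kappa,2\kappa^2)$. Apply Theorem 8(a). ∎

**Scope of the results.** Theorem 8 bounds the surrogate accuracy needed to certify task accuracy. It does not exclude methods that exploit the particular trajectory of an optimizer. The positive results bound dimension and the number of steps, as in [22]. They use a separate surrogate for each accuracy, and they do not bound the time needed to evaluate $G$ or the predictor.

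## 5 Related works

**Calibration functions.** The general theory goes back to Bartlett et al. [2] and Steinwart [26]. The normalization we use and level-$\eta$ consistency are due to Osokin et al. [22]. Quantitative bounds are known for quadratic surrogates [7, 21, 27] and projection-based surrogates [3]. Frongillo and Waggoner [12] study how the dependence on $\varepsilon$ varies between classes of surrogates. Theorem 8 concerns the dependence on problem size, over all convex surrogates.

**Dimension.** Lower bounds on the dimension of consistent convex surrogates appear in [11, 24] and, recently, for the F1 and Jaccard losses in [29, 30]. Chornomaz et al. [6] obtain topological bounds for reductions of classification to convex optimization. Theorems 8 and 9 show that the best learning complexity can be exponential in the convex calibration dimension.

**Statistical queries.** Feldman, Guzmán and Vempala [10] implement convex optimization with statistical queries and derive lower bounds for convex relaxations. Proposition 6(ii) is a dimension-free version of their argument, and Theorem 8 with Corollary 10 shows that its converse fails. Proposition 6(i) combines the subgradient argument of [24], outlier removal in the spirit of [4], and Feldman's use of multiplicative weights [9]. Patel [23] separates statistical query learning from linear representations by a superpolynomial factor. That result concerns a different model and does not bound calibration functions.

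**Monotone fields.** Non-gradient monotone updates occur in temporal-difference learning [28], and variational inequalities have been used for statistical estimation [15, 31]. We know of no earlier characterization of the task losses they can calibrate efficiently. Our construction borrows the first-disagreement idea from refereed games [8], random thresholds from reproducible learning [13], the reduction to few random seeds from Newman [20], and the correspondence between monotone and nonexpansive maps from Minty [18].

**The hard loss.** The contrast between incidences over the integers and over a finite field is familiar in communication complexity [5]. The twisting of later symbols has an analogue in coarse geometry, where group extensions can destroy embeddability in Hilbert space [1]. Our line fit splits the data into thirds, as does the resistant line [14].

## 6 Conclusion

A low-dimensional consistent convex surrogate always yields an efficient calibrated stochastic approximation scheme, but there may be no such scheme that follows the gradient of a convex loss. Monotone surrogates admit a characterization for all task losses.

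Three questions remain. In terms of the number of labels, our bound is $\exp(\Omega(\sqrt{\log k}))$, and we do not know whether $k^{\Omega(1)}$ is possible. We have no matching upper bound on convex learning complexity in terms of the convex calibration dimension. Finally, our loss was built for the proof, and it would be useful to know whether a standard loss behaves in the same way.

---

# Supplementary Material (Appendix)

## Outline

- **Section A:** Upper bound on every calibration function (Theorem 8).
- **Section B:** A consistent surrogate of small dimension (Theorem 9).
- **Section C:** Monotone surrogates and query trees (Theorem 5).
- **Section D:** From convex surrogates to queries (Proposition 6).

## A Upper bound on every calibration function

### A.1 Coordinates

Fix a history $h$ of length $t-1<T$, and put $J=4(T-t)+1$. For any label $y$, let $(x_h,v_h)$ be symbol $t$ of $r_h(y)$. Let $w_h\in\mathbb F_p^J$ consist of $s$ followed by the coordinates of $r_h(y)$ after symbol $t$.

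On $Y_h$, the first $t-1$ symbols are determined by $s$. Hence $y\mapsto(x_h,v_h,w_h)$ is a bijection from $Y_h$ to $\mathbb F_p\times\mathbb Z_{p^3}\times\mathbb F_p^J$. Appending a piece $\gamma$ selects the subset $Y_{h\gamma}\subseteq Y_h$ given by
$$\begin{aligned}&(x_h,v_h)=z&&\text{(flat)},\\ &v_h\equiv b+ax_h\ (\mathrm{mod}\ p^3),\quad s\equiv c+ax_h^3\ (\mathrm{mod}\ p)&&\text{(sloped)}.\end{aligned}\tag{1}$$
The flat pieces partition $Y_h$ into equal parts. So do the sloped pieces with any fixed $a$.

Let $q_h$ be uniform on $Y_h$. Write $\mathbb E_{\rm fl}$ and $\mathbb E_{\rm sl}$ for uniform averages over all flat and all sloped pieces at position $t$. Then
$$q_h=\mathbb E_{\rm fl}\,q_{h\gamma}=\mathbb E_{\rm sl}\,q_{h\gamma}.\tag{2}$$

Now complete $h$ by a sloped piece $(a,b,c)$ followed by flat pieces $z_{t+1},\dots,z_T$. Put $\bar c=(c,z_{t+1},\dots,z_T)\in\mathbb F_p^J$ and $\mu(x)=(x^3,\dots,x^{J+2})$. In the coordinates $(x,v,w)$ on $Y_h$, the resulting curve is
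$$v=b+ax\ \text{ in }\mathbb Z_{p^3},\qquad w=\bar c+a\mu(x)\ \text{ in }\mathbb F_p^J.\tag{3}$$
If $(a,b,\bar c)$ is uniform and the label is uniform on this curve, then $(a,x,v,w)$ is uniform.

### A.2 Averaging over the curves through a label

**Lemma 11.** *Let $u(a,b,\bar c)$ be Euclidean vectors of norm at most $D$. Define*
$$\bar u(x,v,w)=\mathbb E_a\,u(a,v-ax,w-a\mu(x)),\qquad\tilde u(x,v)=\mathbb E_w\,\bar u(x,v,w).$$
*Then $\mathbb E_{x,v,w}\|\bar u-\tilde u\|^2\le4^{-T}D^2$.*

*Proof.* Write $\mathrm e(\alpha)=\exp(2\pi i\alpha)$. Weil's bound [17, Theorem 5.38] states that $|\sum_x\mathrm e(Q(x)/p)|\le(\deg Q-1)\sqrt p$ for $Q\in\mathbb F_p[x]$ with $1\le\deg Q<p$.

For real $\alpha$, expand $\mathrm e(\alpha x)=\sum_{j=0}^{p-1}\lambda_j\mathrm e(jx/p)$ on $\{0,\dots,p-1\}$. Summing a geometric series gives
$$|\lambda_j|\le\min\{1,(2p\operatorname{dist}(\alpha-j/p,\mathbb Z))^{-1}\},$$
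so $\sum_j|\lambda_j|\le3+\ln p$. If $3\le\deg Q\le4T-1$, applying Weil's bound to each $Q(x)+jx$ gives
$$|\mathbb E_x\mathrm e(\alpha x+Q(x)/p)|\le\beta:=(4T-2)(3+\ln p)/\sqrt p.\tag{4}$$

By summing over coordinates, it suffices to prove $\mathbb E|\bar u-\tilde u|^2\le4^{-T}\mathbb E|u|^2$ for scalar $u$. Expand
$$u(a,b,\bar c)=\sum_{\theta\in\mathbb Z_{p^3},\,\xi\in\mathbb F_p^J}\hat u_{\theta\xi}(a)\,\mathrm e(\theta b/p^3+\xi\cdot\bar c/p).$$
Subtracting $\tilde u$ from $\bar u$ removes exactly the terms with $\xi=0$. Parseval's identity in $(v,w)$ gives
$$\mathbb E|\bar u-\tilde u|^2=\sum_{\theta}\sum_{\xi\ne0}\mathbb E_x\big|\mathbb E_a\hat u_{\theta\xi}(a)\chi_a^{\theta\xi}(x)\big|^2,\qquad\chi_a^{\theta\xi}(x)=\mathrm e\Big(-\frac{\theta ax}{p^3}-\frac{a\,\xi\cdot\mu(x)}p\Big).$$
For $a\ne a'$ and $\xi\ne0$, the polynomial $(a-a')\,\xi\cdot\mu$ has degree between $3$ and $4T-1$. By (4), the unit-norm functions $\chi_a^{\theta\xi}$ and $\chi_{a'}^{\theta\xi}$ have correlation at most $\beta$. Each summand is therefore at most $(\frac1{p-1}+\beta)\,\mathbb E_a|\hat u_{\theta\xi}(a)|^2$. Since $p\ge2^{12T}$ and $T\ge2$,
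$$\frac1{p-1}+\beta\le\frac{4T(3+\ln p)}{\sqrt p}\le4T(3+9T)2^{-6T}\le4^{-T}.$$
Parseval's identity in $(b,\bar c)$ finishes the proof. ∎

### A.3 The doubling inequality

Write $V(h)=V(q_h)$. Let $F(h)$ be the average of $V$ over the completions of $h$ by flat pieces only, and put $A(h)=V(h)-F(h)$. Concavity of $V$ and (2) give $A(h)\ge0$.

**Lemma 12.** *Put $\zeta=2^{-T}DM$ in case (a) of Theorem 8, and $\zeta=2\sqrt{d\,2^{-T}}$ in case (b). For every history $h$ of length less than $T$,*
$$\mathbb E_{\rm sl}F(h\gamma)\ge\mathbb E_{\rm fl}V(h\gamma)-\zeta.$$

*Proof.* In case (a), let $u(a,b,\bar c)$ be a minimizer of norm at most $D$ for the uniform distribution on the curve (3). Given the label, its conditional mean is $\bar u$. Jensen's inequality, the subgradient bound at $\tilde u$, and Lemma 11 give
$$\mathbb E_{\rm sl}F(h\gamma)=\mathbb E\,\Phi(u(a,b,\bar c),y)\ge\mathbb E\,\Phi(\bar u,y)\ge\mathbb E\,\Phi(\tilde u,y)-2^{-T}DM.$$
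The vector $\tilde u$ depends only on $(x,v)$, so it is constant on $Y_{h\gamma}$ for each flat $\gamma$. Hence $\mathbb E\,\Phi(\tilde u,y)\ge\mathbb E_{\rm fl}V(h\gamma)$.

In case (b), we may assume $\vartheta:=\sqrt{d\,2^{-T}}<1$. Take the $u(a,b,\bar c)$ to be minimizers up to an arbitrarily small error, and let $P$ be their convex hull. By John's theorem, there are coordinates on the affine hull of $P$ in which $P$ contains the unit ball and lies in the ball of radius $d$ about the origin.

Every point of $(1-\vartheta)P$ is the center of a ball of radius $\vartheta$ inside $P$. Thus $\Phi(\cdot,y)$ is $1/\vartheta$-Lipschitz on $(1-\vartheta)P$. Convexity also gives $\Phi((1-\vartheta)\bar u,y)\le\Phi(\bar u,y)+\vartheta$. Therefore
$$\Phi(\bar u,y)\ge\Phi((1-\vartheta)\tilde u,y)-\vartheta-\|\bar u-\tilde u\|/\vartheta.$$
Argue as before, using Lemma 11 with $D=d$. The total error is $\vartheta+2^{-T}d/\vartheta=\zeta$. ∎

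**Proof of Theorem 8.** Concavity, (2) and Lemma 12 give
$$V(h)\ge\mathbb E_{\rm sl}V(h\gamma)=\mathbb E_{\rm sl}A(h\gamma)+\mathbb E_{\rm sl}F(h\gamma)\ge\mathbb E_{\rm sl}A(h\gamma)+\mathbb E_{\rm fl}V(h\gamma)-\zeta.$$
Subtracting $F(h)=\mathbb E_{\rm fl}F(h\gamma)$, we obtain the doubling inequality
$$A(h)\ge\mathbb E_{\rm sl}A(h\gamma)+\mathbb E_{\rm fl}A(h\gamma)-\zeta.$$
Let $A_t$ be the minimum of $A$ over proper histories of length $t$. A fraction $1-1/p$ of the sloped pieces keep a history proper, and $A\ge0$ on the others. Hence
$$A_{t-1}\ge(2-1/p)A_t-\zeta.\tag{5}$$

Next, let $h$ be proper of length $T-1$, and let $u\in U$ be arbitrary. The $p^4$ flat extensions of $h$ give disjoint curves. Each is an allowed prediction with expected reward $0.2$ under its own uniform distribution. Under these distributions, a singleton earns at most $1/p$, and $\mathcal Y$ earns $0.18$. A fixed curve has $p$ labels, so it earns more than $0.1$ under at most one of them.

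Thus $\delta\ell(\operatorname{pred}(u),q_{h\gamma})\ge0.02$ for all but at most one flat $\gamma$, and
$$\Phi(u,q_h)=\mathbb E_{\rm fl}\Phi(u,q_{h\gamma})\ge F(h)+(1-p^{-4})H(0.02).$$
Taking the infimum over $u$ gives $A_{T-1}\ge(1-p^{-4})H(0.02)$.

Iterating (5) gives $A_{T-1}\le\zeta/(1-1/p)+(2-1/p)^{1-T}A_0$. Since $p\ge2^{12T}$,
$$H(0.02)\le1.01\,(\zeta+2^{1-T}A_0).$$
In case (a), $V(\emptyset)\le\Phi(0,q_\emptyset)$, and $V(h)\ge\Phi(0,q_h)-DM$ for every $h$. Averaging over all-flat histories gives $A_0\le DM$, so $H(0.02)\le3.03\cdot2^{-T}DM$. In case (b), $A_0\le1$ and $2^{1-T}\le\sqrt{d\,2^{-T}}$, so $H(0.02)\le3.03\sqrt{d\,2^{-T}}$. ∎

## B A consistent surrogate of small dimension

### B.1 Merging a sequence of convex problems

**Lemma 13.** *Let $u=(u_1,\dots,u_n)$ range over a product $B$ of compact boxes $B_j$. Suppose each $\Psi_j(u_{<j},u_j,y)$ is a maximum of finitely many smooth functions that are affine in $u_j$. Let $\phi(u,y)\in[0,1]^l$ be smooth in $u$, and let $\delta>0$. Then there are continuous convex functions $\Phi(\cdot,y)$ on $U=B\times[0,1]^l$ such that every minimizer $(u,o)$ of $\Phi(\cdot,q)$ satisfies $o=\phi(u,q)$ and*
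$$\Psi_j(u_{<j},u_j,q)\le\Psi_j(u_{<j},u_j',q)+\delta\|u_j'-u_j\|\quad\text{for all }j\text{ and }u_j'\in B_j.\tag{6}$$

*Proof.* Choose $\lambda>0$ so that each $\lambda\|u_j\|^2$ is $\delta/2$-Lipschitz on $B_j$. Set
$$R_{n+1}=\|o-\phi(u,y)\|^2,\qquad R_j=R_{j+1}+w_j(\Psi_j+\lambda\|u_j\|^2).$$
We choose $w_n,\dots,w_1>0$ in this order, maintaining the following property: $R_j$ is a maximum of finitely many smooth functions whose Hessians in the variables $(u_{\ge j},o)$ are positive definite throughout $U$.

This holds for $R_{n+1}$. In the variables $(u_{\ge j},o)$, passing from a smooth piece of $R_{j+1}$ to one of $R_j$ only adds $2w_j\lambda I$ to the $u_j$ block of the Hessian. By the Schur complement criterion and compactness, the property holds for all large $w_j$. We also take $w_j$ so large that $R_{j+1}$ is $w_j\delta/2$-Lipschitz in $u_j$.

Then $\Phi=R_1$ is convex. Minimizing over $o$ gives $o=\phi(u,q)$. Changing $u_j$ alone leaves the terms of index less than $j$ unchanged, which gives (6). ∎

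A *$\tau$-quantile stage for $Z(y)$* has a scalar variable $z$, ranging over an interval that contains all values of $Z$, and the loss $\max\{\tau(Z-z),(\tau-1)(Z-z)\}$. One-sided derivatives in (6) give
$$\Pr(Z\le z)\ge\tau-\delta,\qquad\Pr(Z<z)\le\tau+\delta.\tag{7}$$
At an endpoint of the interval, the inequality with no corresponding derivative holds trivially.

### B.2 Proof of Theorem 9

Take $\delta=1/(100p)$. Position $t$ uses five variables: $\alpha_t,\beta_t,a_t\in[0,p]$ and $b_t,c_t\in[0,p^3]$. They *record* the flat piece $(x,v)$ if $\alpha_t=\beta_t=x$ and $c_t=v$. They record the sloped piece $(a,b,c)$ if $\beta_t-\alpha_t\ge1$ and $(a_t,b_t,c_t)=(a,b,c)$. Different histories of the same length are recorded on disjoint compact sets.

**Stages.** Let $e_1,e_2\in\mathbb R^2$ be the unit vectors at angles $0^\circ$ and $60^\circ$. When the earlier positions record a history $h$, position $t$ uses four stages.

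1. The variable $\alpha_t$ has a $1/3$-quantile stage for $x_h$.
2. The variable $\beta_t$ has a $2/3$-quantile stage for $x_h$.
3. If $\beta_t-\alpha_t\ge1$, the pair $(a_t,b_t)$ has the loss
$$W(x_h)\,|v_h-a_tx_h-b_t|,\qquad W(x)=\frac{\beta_t-\alpha_t}{\|(\beta_t-x)e_1+(x-\alpha_t)e_2\|}.$$
4. The variable $c_t$ has a $1/2$-quantile stage. It is for $v_h$ if $\alpha_t=\beta_t$. It is for $(s-a_tx_h^3)\bmod p$ if $\beta_t-\alpha_t\ge1$ and $a_t$ is an integer.

Each loss is a maximum of two affine functions of its own variable. Their coefficients have been prescribed on finitely many disjoint compact sets of earlier variables, and extend smoothly to a neighborhood of each set. Smooth cutoffs extend them everywhere, as Lemma 13 requires.

We also number the labels $1,\dots,k$. For $j=1,\dots,5$, we add a variable $m_j\in[1,k]$ with a $j/6$-quantile stage for this number.

**An optimal singleton is found.** If $\{y^*\}$ is optimal, then $q_{y^*}\ge0.18>1/6+2\delta$. Some $j\in\{1,\dots,5\}$ therefore satisfies
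$$\Pr(y<y^*)+\delta<j/6<\Pr(y\le y^*)-\delta.$$
By (7), $m_j=y^*$.

**An optimal curve is found.** Suppose the curve of a proper history $h^*$ is optimal. Comparison with $\mathcal Y$ and with singletons gives $q(Y_{h^*})\ge0.9$ and $\max_yq_y\le0.2$. We show by induction that (6) forces the variables to record $h^*$. Let $h$ be its prefix of length $t-1$, already recorded.

If the next piece is flat, then $(x_h,v_h)$ equals its parameter with probability at least $0.9$. By (7), this piece is recorded.

Suppose the next piece is sloped, with parameters $(a,b,c)$. By (1), different labels of the curve have different values of $x_h$. Each value of $x_h$ thus has probability at most $0.3$. By (7),
$$\Pr(\alpha_t\le x_h\le\beta_t)\ge1/3-2\delta>0.3.$$
The interval $[\alpha_t,\beta_t]$ must contain two integers, so $\beta_t-\alpha_t\ge1$.

Put $\ell(x)=(a_t-a)x+(b_t-b)$. Define $g\in\mathbb R^2$ by $\langle g,e_1\rangle=\ell(\alpha_t)$ and $\langle g,e_2\rangle=\ell(\beta_t)$. Let $n(x)$ be the unit vector in the direction of $(\beta_t-x)e_1+(x-\alpha_t)e_2$. Since $\ell$ is affine, $W(x)\ell(x)=\langle g,n(x)\rangle$.

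On the intervals $(-\infty,\alpha_t]$, $[\alpha_t,\beta_t]$ and $[\beta_t,\infty)$, the angle of $n(x)$ lies in $[-60^\circ,0^\circ]$, $[0^\circ,60^\circ]$ and $[60^\circ,120^\circ]$, respectively. By (7), after splitting atoms at the endpoints, each interval can be assigned its own mass of at least $1/3-2\delta$.

Modulo $180^\circ$, the direction orthogonal to $g$ lies in one of these arcs, at angles $\vartheta$ and $60^\circ-\vartheta$ from its ends. On the other two arcs, $|\langle g,n\rangle|$ is at least $\|g\|\sin\vartheta$ and $\|g\|\sin(60^\circ-\vartheta)$. These two sines sum to at least $\sqrt3/2$. Hence
$$\mathbb E|\langle g,n(x_h)\rangle|\ge0.28\|g\|.$$

Labels on the curve satisfy $v_h=ax_h+b$ exactly, because $h^*$ is proper. For them, replacing $(a,b)$ by $(a_t,b_t)$ raises the loss of stage 3 by $|\langle g,n\rangle|$. For other labels, the change is at least $-|\langle g,n\rangle|\ge|\langle g,n\rangle|-2\|g\|$. The expected increase is thus at least $0.08\|g\|$.

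On the other hand, $|a_t-a|\le2\|g\|$ and $|b_t-b|\le(2p+1)\|g\|$. So (6) bounds the increase by $\delta(2p+3)\|g\|\le0.03\|g\|$. It follows that $g=0$ and $(a_t,b_t)=(a,b)$. Finally, (1) and (7) give $c_t=c$. This completes the induction.

**Comparing the candidates.** For proper histories $h$ of length $T$, choose smooth $[0,1]$-valued cutoffs $\chi_h$ with disjoint supports, equal to $1$ where $h$ is recorded. Choose similar cutoffs $\chi_y$ on the real line, with $\chi_y(y)=1$. Apply Lemma 13 with
$$\phi_0(u,y)=0.2\sum_h\chi_h(u)[y\in Y_h],\qquad\phi_j(u,y)=\chi_y(m_j)\quad(1\le j\le5).$$
The dimension is $5T+5+6$.

If some $\chi_h(u)>0$, call $Y_h$ the candidate of index $0$. If some $\chi_y(m_j)>0$, call $\{y\}$ the candidate of index $j$. The predictor selects the largest of $o_0,\dots,o_5,0.18$, breaking ties in a fixed order. It outputs the corresponding candidate if there is one, and $\mathcal Y$ otherwise.

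At a minimizer, a positive $o_j$ has a candidate, whose expected reward is at least $o_j$. By the two preceding steps, the largest of the seven numbers equals the optimal reward.

Suppose that $H(\varepsilon)=0$ for some $\varepsilon>0$. By compactness, there is a convergent sequence $(u^n,o^n,q^n)$ whose surrogate excess tends to zero and whose task excess is at least $\varepsilon$. We may assume that the selected index and the prediction $S$ are constant along it. The limit is a minimizer, so the selected number equals the optimal reward there.

If the constant $0.18$ is selected, then $S=\mathcal Y$ is optimal in the limit. Otherwise the selected $o_j$ is positive in the limit. Its cutoff is then positive for large $n$, so $S$ is the limiting candidate and is again optimal. Both cases contradict the task excess being at least $\varepsilon$. ∎

## C Monotone surrogates and query trees

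### C.1 A field for one tree

**Lemma 14.** *Consider a tree of depth $m\ge2$ with queries $f_\nu:\mathcal Y\to[-2,2]$, and let $0<\sigma\le1$. Put $\lambda=\sigma^2/(200m^4)$ and $r=21\lambda m^3/\sigma$. There are points $u_\omega\in\mathbb R^d$ and $\lambda$-strongly monotone maps $G(\cdot,y)$ whose zeros $u^*(q)$ satisfy:*

*(i) if $\operatorname{mar}(\omega,q)\ge\sigma$, then $\|u^*(q)-u_\omega\|\le r$;*

*(ii) if $\|u^*(q)-u_\omega\|\le3r$, then $\operatorname{mar}(\omega,q)\ge-\sigma$.*

*The dimension $d$, the Lipschitz constants and the norms $\|G(0,y)\|$ are polynomial in $m/\sigma$.*

*Proof.* **The game.** If $\omega$ and $\omega'$ first differ at position $t$, put $\Gamma(\omega,\omega',y)=\omega_tf_{\omega_{<t}}(y)$. Put $\Gamma(\omega,\omega,y)=0$. Then $\Gamma$ is antisymmetric in $(\omega,\omega')$, and
$$\operatorname{mar}(\omega,q)=\min_{\omega'\ne\omega}\Gamma(\omega,\omega',q).$$

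Choose unit vectors $e_\nu$, one for each sign string of length $1,\dots,m$, with pairwise inner products at most $\lambda/(16m^2)$ in absolute value. Normalized random sign vectors achieve this in dimension $O(m^5/\lambda^2)$. Define
$$u_\omega=\sum_te_{\omega_{\le t}},\qquad g(\omega,y)=\sum_t\omega_tf_{\omega_{<t}}(y)\,e_{(\omega_{<t},-\omega_t)}.$$
Then $\|u_\omega\|\le m$, $\|g(\omega,y)\|\le2m$, and $\|u_\omega-u_{\omega'}\|\ge1$ for $\omega\ne\omega'$. The string $(\omega_{<t},-\omega_t)$ is a prefix of $\omega'$ exactly when $t$ is the first disagreement. Therefore
$$|\langle g(\omega,y),u_{\omega'}-u_\omega\rangle-\Gamma(\omega,\omega',y)|\le\lambda/4.\tag{8}$$

**Extension.** Fix $y$, and put $b_\omega=g(\omega,y)+\lambda u_\omega$ and $c=\lambda/(72m^2)$. Note that $\|b_\omega\|\le3m$. For $\omega\ne\omega'$, antisymmetry and (8) give
$$\langle b_\omega-b_{\omega'},u_\omega-u_{\omega'}\rangle\ge\lambda/2\ge c\|b_\omega-b_{\omega'}\|^2.$$
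Thus $u_\omega\mapsto u_\omega-2cb_\omega$ is $1$-Lipschitz. By Kirszbraun's theorem, it extends to a $1$-Lipschitz map $N_y:\mathbb R^d\to\mathbb R^d$. The map $B_y=(I-N_y)/(2c)$ is monotone and $1/c$-Lipschitz, and $B_y(u_\omega)=b_\omega$.

Let $\Pi$ be the projection onto the convex hull of the points $u_\omega$, and set
$$G(u,y)=B_y(u)+\lambda u+\tfrac2\lambda(u-\Pi u).$$
Since $I-\Pi$ is monotone and $1$-Lipschitz, $G(\cdot,y)$ is $\lambda$-strongly monotone with Lipschitz constant $1/c+\lambda+2/\lambda$. Also, $\|G(0,y)\|\le3m+m/c+2m/\lambda$.

**Locating the zero.** Write $u^*=u^*(q)=\bar u+n$, where $\bar u=\Pi u^*=\sum_{\omega'}\pi_{\omega'}u_{\omega'}$ for a probability vector $\pi$. For every $\omega$, we have $\langle n,\bar u-u_\omega\rangle\ge0$. Together with monotonicity of the maps $B_y+\lambda I$, this gives
$$0=\langle G(u^*,q),u^*-u_\omega\rangle\ge\langle g(\omega,q)+2\lambda u_\omega,u^*-u_\omega\rangle+\tfrac2\lambda\|n\|^2.$$
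We have $\langle2\lambda u_\omega,\bar u-u_\omega\rangle\ge-4\lambda m^2$, and
$$\langle g(\omega,q)+2\lambda u_\omega,n\rangle\ge-4m\|n\|\ge-\|n\|^2/\lambda-4\lambda m^2.$$
Hence, for every $\omega$,
$$\langle g(\omega,q),\bar u-u_\omega\rangle+\|n\|^2/\lambda\le8\lambda m^2.\tag{9}$$
By (8), it follows that
$$\sum_{\omega'}\pi_{\omega'}\Gamma(\omega,\omega',q)+\|n\|^2/\lambda\le9\lambda m^2.\tag{10}$$
Averaging (10) over $\omega\sim\pi$ cancels the first term, so $\|n\|\le3\lambda m$.

Under the hypothesis of (i), inequality (10) gives $1-\pi_\omega\le9\lambda m^2/\sigma$. Therefore $\|u^*-u_\omega\|\le2m(1-\pi_\omega)+3\lambda m\le r$.

Under the hypothesis of (ii), $\|\bar u-u_\omega\|\le3r$. For any $\omega'$, apply (8) and (9) with $\omega'$ as the first argument:
$$\Gamma(\omega',\omega,q)\le\langle g(\omega',q),\bar u-u_{\omega'}\rangle+6mr+\lambda/4\le9\lambda m^2+126\lambda m^4/\sigma\le\sigma.$$
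Antisymmetry gives $\operatorname{mar}(\omega,q)\ge-\sigma$. ∎

### C.2 Avoiding ties

A tree need not have a branch of positive margin. For $s\in[-\frac1{2m},\frac1{2m}]^m$, define the *shifted tree* by adding $s_t$ to every query asked at step $t$.

**Lemma 15.** *Let $\sigma=1/(8m^2)$. For any query tree of size $m$, there are $O(m^5\log k)$ shifts such that, for every $q$, some shifted tree has a branch of margin at least $\sigma$.*

*Proof.* Fix a distribution, draw $s$ uniformly, and follow the true signs in the shifted tree. Given $s_{<t}$, the expectation of the next shifted query lies in $(-2\sigma,2\sigma)$ with probability at most $4\sigma m$. The branch therefore has margin at least $2\sigma$ with probability at least $1/2$.

Put $n=2(m+1)/\sigma^2$. There are at most $k^n$ empirical distributions of $n$ labels. By a union bound, some list of $\lceil n\log_2k\rceil+1$ shifts gives margin at least $2\sigma$ for each of them.

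The tree has fewer than $2^m$ queries, and $2^{m+1}e^{-n\sigma^2/2}<1$. By Hoeffding's inequality, every $q$ agrees with one of these empirical distributions to within $\sigma$ on all queries. This proves the lemma. ∎

### C.3 Proof of Theorem 5

**Upper bound.** Start with a tree of size $m=\mathrm{SQ}_\varepsilon(L)$. Apply Lemma 14 to each shifted tree from Lemma 15, and let $G$ be the direct sum of the resulting fields. The predictor looks for a block $u^{(i)}$ within $2r$ of some point $u_\omega$ and outputs $\hat y_\omega$. It takes the first such pair, and makes a fixed prediction if there is none.

Suppose $\|u-u^*(q)\|\le r$. By Lemmas 15 and 14(i), a pair exists. By Lemma 14(ii), any pair found has shifted margin at least $-\sigma$. Its original margin is then at least $-\sigma-1/(2m)\ge-1/m$, so the prediction has excess at most $\varepsilon$.

The field $G(ru,y)/(\lambda r)$ and the predictor $\operatorname{pred}(ru)$ therefore satisfy Definition 2, with size polynomial in $m$ and $\log k$.

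**Lower bound.** Given a monotone surrogate of size $\kappa$, start at $u=0$. Repeatedly replace $u$ by the projection of $u-\kappa^{-2}\hat G$ onto the ball of radius $\kappa$, where $\|\hat G-G(u,q)\|\le1/4$. On this ball, $\|G(u,y)\|\le2\kappa^2$. So $\hat G$ can be obtained from at most $\kappa$ queries of tolerance $1/(8\kappa^3)$.

Each step multiplies the distance to $u^*(q)$ by at most $1-1/(2\kappa^2)$ and then adds at most $1/(4\kappa^2)$. After $\lceil2\kappa^2\ln(2\kappa)\rceil$ steps the distance is at most $1$, and we output $\operatorname{pred}(u)$. This gives a query tree of size polynomial in $\kappa$. ∎

## D From convex surrogates to queries

**Lemma 16.** *In the setting of Proposition 6(i), put $\tau=\varepsilon^2/(50d^2)$. For every $\hat q$ of full support, there are a prediction $\hat y$ and at most $d+1$ queries with the following property. If $|f(q)-f(\hat q)|\le\tau$ for each of these queries $f$, then $\delta\ell(\hat y,q)\le\eta+\varepsilon$.*

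*Proof.* A finite concave function on a simplex is lower semicontinuous [25, Theorem 10.2]. The sets $\{q:\Phi(u,q)-V(q)<H(\eta)\}$, for $u\in U$, therefore form an open cover of $\Delta_k$. Let $u_1,\dots,u_n$ give a finite subcover. On their convex hull, define
$$\tilde\Phi(u,y)=\min\Big\{\sum_i\pi_i\Phi(u_i,y):\pi\in\Delta_n,\ \sum_i\pi_iu_i=u\Big\}\ge\Phi(u,y),$$
and let $\tilde\Phi=+\infty$ elsewhere.

Let $u_0$ minimize $\tilde\Phi(\cdot,\hat q)$, and put $\hat y=\operatorname{pred}(u_0)$. Subdifferentials of polyhedral functions with a common domain add [25, Theorem 23.8]. So there are $g(y)\in\partial\tilde\Phi(u_0,y)$ with $g(\hat q)=0$. For every $q$ with $g(q)=0$, the point $u_0$ minimizes $\tilde\Phi(\cdot,q)$. Then
$$\Phi(u_0,q)\le\min_i\Phi(u_i,q)<V(q)+H(\eta),$$
and hence $\delta\ell(\hat y,q)<\eta$.

Let $\mathcal W$ be the span of the $d$ coordinate functions of $g$, with the $L^1(\hat q)$ norm. By Auerbach's lemma, it has a basis $(b_i)$ of unit vectors whose coefficient functionals have norm one. Put $R=6d/\varepsilon$, and let $E$ be the set of labels at which some $|b_i|$ exceeds $R$. Markov's inequality gives $\hat q(E)\le\varepsilon/6$. Our queries are $1_E$ and the functions $b_i1_{E^c}/R$.

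Fix a competing prediction $\hat y'$, and put $\Lambda=L(\hat y',\cdot)-L(\hat y,\cdot)+\eta$. This function takes values in $[-1,2]$, and $\Lambda(q)\ge0$ whenever $g(q)=0$. Linear programming duality gives $w\in\mathcal W$ with $w\le\Lambda$ pointwise. Since $w\le2$ and $w(\hat q)=0$, the norm of $w$ is at most $4$. Its coefficients in the basis are therefore at most $4$ in absolute value.

The function $\tilde w=w1_{E^c}-1_E$ satisfies $\tilde w\le\Lambda$ and $\tilde w(\hat q)\ge-3\hat q(E)\ge-\varepsilon/2$. It is a combination of our queries with total absolute weight at most $4dR+1\le25d^2/\varepsilon$. For any $q$ as in the statement,
$$\Lambda(q)\ge\tilde w(q)\ge-\varepsilon/2-25d^2\tau/\varepsilon=-\varepsilon.$$
Since $\hat y'$ was arbitrary, the lemma follows. ∎

**Proof of Proposition 6(i).** Start with $\hat q$ uniform. For each query $f$ of Lemma 16, and for its negative, test the sign of $(f-f(\hat q)-2\tau/3)/3$ with tolerance $\tau/9$. If all answers are negative, the hypothesis of the lemma holds, and we output $\hat y$.

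A positive answer implies $f(q)-f(\hat q)\ge\tau/3$. In that case, replace $\hat q$ by the distribution proportional to $\hat q\,e^{\tau f/3}$ and repeat. By Hoeffding's lemma, $\mathrm{KL}(q\|\hat q)$ decreases by at least $\tau^2/9-\tau^2/18=\tau^2/18$.

This divergence starts at no more than $\ln k$. Valid answers therefore cause at most $18\tau^{-2}\ln k$ updates, and we can truncate longer branches. The tree has size $O(d\tau^{-2}\log k)=O(d^5\varepsilon^{-4}\log k)$. ∎

**Proof of Proposition 6(ii).** Put $K=\max\{2,DM/H(\eta)\}$ and $\sigma=1/(8K)$. We first show how to estimate $g(q)$ to within $\sigma$, for any vectors $g(y)$ of norm at most $1$.

The Johnson–Lindenstrauss lemma gives a linear map $P$ into dimension $O(\sigma^{-4}\log k)$ that preserves all inner products $\langle g(y),g(y')\rangle$ to within $\sigma^2/8$. Query the coordinates of $Pg/2$ to learn $Pg(q)$ to within $\sigma/4$ in norm. Choose any distribution $q'$ with $Pg(q')$ within $\sigma/4$ of this estimate. Since $\|q-q'\|_1\le2$,
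$$\|g(q)-g(q')\|^2\le\|Pg(q)-Pg(q')\|^2+\sigma^2/2\le\sigma^2.$$

Now run projected subgradient descent on $\{u\in U:\|u\|\le D\}$ for $n=\lceil4K^2\rceil$ steps, starting at $0$, with step size $D/(M\sqrt n)$. Estimate each mean subgradient as above. The estimates have norm at most $M$ and error at most $\sigma M$. The usual telescoping bound shows that the average iterate has surrogate excess at most
$$DM/\sqrt n+2\sigma DM<H(\eta).$$
Its prediction therefore has task excess less than $\eta$. The number of queries and their inverse tolerance are polynomial in $K$ and $\log k$. ∎
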